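# Stabilizability of Switched Linear Systems Is Undecidable for Every Communicating Markov Decision Process Whose Actions Matter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider discrete-time switched linear systems whose mode is the state of a finite Markov decision process (MDP), and ask whether some policy, with no bound on its memory, stabilizes the system. We fix a communicating MDP and take the matrices as the input. If the actions do not affect the transition probabilities, a classical eigenvalue test settles mean-square stability. We prove that in every other case mean-square stabilizability is undecidable, however noisy the transitions and however similar the actions. This holds for invertible rational matrices, with a gap that depends only on the MDP. No algorithm separates systems that a deterministic finite-memory policy stabilizes at a fixed exponential rate from systems in which some initial state diverges at that rate under every mode sequence. The dimension is unbounded in this result. For stability with probability one, it can be fixed in terms of the MDP. The proof shows that weak actions can steer a random walk on suitable groups of small exponential growth, and uses Grigorchuk's recursion to encode an undecidable problem in representations of such a group.

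**Index Terms:** switched systems, Markov decision processes, stabilizability, undecidability, growth of groups

## I. Introduction

In many switched systems the designer cannot select the next mode and can only make some modes more likely than others. Wu, Cubuktepe, Djeumou, Xu and Topcu [1] model this situation by letting an MDP generate the modes, and call the resulting system an MDP-JLS. They seek a policy that makes it mean-square stable or stable with probability one. Working with memoryless policies, they show that randomization can be necessary, and they give sufficient conditions in the form of semidefinite and linear programs.

When these programs fail, one would like to know whether any policy succeeds. Two extreme cases are understood. If the actions have no effect, the system is a Markov jump linear system (MJLS), and mean-square stability is an eigenvalue condition [2]. If the actions select the next mode with certainty, the problem is undecidable, because it contains the question of whether some product of the matrices is zero [3], [4].

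The model was introduced for the cases in between. In every example of [1], each action leads to each mode with positive probability. A long zero product then occurs with exponentially small probability and does not imply mean-square stability. One might therefore expect noise to make the problem decidable, at least when the actions are weak. We show that it does not. Among communicating MDPs, the problem becomes undecidable as soon as two actions differ in a single mode.

The difficulty is that the policy must realize one particular long matrix product, although it can hardly influence any single factor. Errors occur at a constant rate, and in a typical matrix group they accumulate faster than weak actions can undo them. We use groups in which the number of elements of length at most $R$ grows like $e^{\kappa R}$ for a small $\kappa$. Such groups can be small enough for weak actions to correct the errors and large enough to encode an unsolvable word problem.

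**Related work.** Tsitsiklis and Blondel [3] proved that the lower spectral radius and the Lyapunov exponent cannot be approximated. Jungers and Mason [4] proved undecidability for switching by state feedback. Both arguments rest on zero products, whose existence was recently shown to be undecidable in dimension two [5]. They require singular matrices, whereas sampled continuous-time dynamics are invertible. In the positive direction, optimal growth rates can be approximated under a strict cone invariance condition [6].

The proof draws on several known ideas. The undecidable problem comes from Mihailova's subgroup [7], which Breuillard and Kocharyan [8] combined with Schottky groups to treat other matrix problems. Cancellation between long matrix powers separated by a fixed word appears in Bochi and Morris [9]. Exponentially decaying weights are a standard tool for biased random walks [10], [11], and so are cycle decompositions for nonreversible walks [12]. Groups with exponential growth rates close to one were obtained from Grigorchuk's group [13] by Grigorchuk and de la Harpe [14]. Our version follows Bartholdi [15] and Bartholdi and Erschler [16], [17].

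**Contributions.** Fix a communicating MDP whose actions affect the transition probabilities.

- Mean-square stabilizability by policies with unrestricted memory is undecidable for invertible rational matrices of arbitrary dimension. The optimal rate cannot be approximated within some constant factor (Theorem 1 and Corollary 1).
- If the probabilities are rational, the memory needed for stabilization has no computable bound, and no family of checkable certificates of non-stabilizability is complete (Corollary 2).
- Stabilizability with probability one is undecidable for invertible rational matrices of one fixed dimension, which depends on the MDP (Theorem 2).

If the MDP is part of the input, dimension four suffices for both notions, even with positive transition probabilities (Theorem 3).

Sections II and III give the definitions and the problems. Section IV treats mean-square stability, and Section V treats stability with probability one. Section VI contains two examples, and Section VII concludes.

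## II. Preliminaries

*Notations:* $\|\cdot\|$ is the Euclidean norm or the norm it induces, $\mathbf e_i$ is a standard basis vector, and $\mathbf 1$ is the all-ones vector. In a group with given generators, $|g|$ is the length of a shortest word for $g$ in the generators and their inverses. The symbol $*$ denotes the free product. The letter $C$ denotes constants that may change from line to line.

### A. Switched Linear Systems with MDP Switching

An MDP $\mathcal M=(S,\Sigma,T)$ has modes $S=\{1,\dots,N\}$ and a finite set $\Sigma$ of actions, at least one of which is available in each mode. An available action $\sigma$ moves mode $s$ to mode $s'$ with probability $T(s,\sigma,s')$. An MDP-JLS adds matrices $A_s\in\mathbb R^{n\times n}$ and the dynamics

$$x(k+1)=A_{s_k}x(k).$$

We write $\Phi(k)=A_{s_{k-1}}\cdots A_{s_0}$.

**Definition 1.** $\mathcal M$ is *communicating* if every mode can be reached from every other with positive probability under some choice of actions. It is *effective* if some mode $s$ has available actions $\sigma,\sigma'$ with $T(s,\sigma,\cdot)\ne T(s,\sigma',\cdot)$.

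**Definition 2.** A *policy* chooses an available action, possibly at random, from the history of modes and actions. It has *finite memory* if it uses only the current mode and a finite-valued memory state, which it updates at each step, possibly at random.

### B. Two Known Results

An MJLS with transition matrix $P$ is mean-square stable from every initial condition if and only if there are matrices $V_j\succ0$ such that

$$V_j-\sum_iP_{ij}A_iV_iA_i'\succ0\quad\text{for all }j.\tag{1}$$

Equivalently, $(P'\otimes I)\operatorname{diag}(A_i\otimes A_i)$ has spectral radius less than one [2].

Let $\mathbb F$ be the free group of rank two. By the Novikov–Boone and Higman–Neumann–Neumann theorems [18, Ch. IV], there is a finite set of relators whose normal closure $\mathcal N\subset\mathbb F$ has an undecidable membership problem. We fix such a set. The words in $\mathcal N$ are recursively enumerable.

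## III. Problem Formulation

In both problems $\mathcal M$ is fixed, and the input is a tuple of rational matrices $(A_s)_{s\in S}$.

**Problem 1 (Mean-square stabilizability).** Decide whether some policy achieves $E\|x(k)\|^2\to0$ for every $x(0)$ and $s_0$.

**Problem 2 (Stabilizability with probability one).** Decide whether some policy achieves $x(k)\to0$ with probability one for every $x(0)$ and $s_0$.

These are the problems of [1] without the restriction to memoryless policies. The optimal mean-square rate is

$$\rho^*=\inf_{\text{policies}}\ \max_{s_0}\ \limsup_{k\to\infty}\big(E\|\Phi(k)\|^2\big)^{1/(2k)}.$$

For $\lambda>1$ we consider two mutually exclusive properties.

- **(S)** Some deterministic finite-memory policy achieves $E\|\Phi(k)\|^2\le C\lambda^{-2k}$ for all $k$ and $s_0$, with some constant $C$.
- **(U)** Some $x(0)$ satisfies $\|x(k)\|\ge\lambda^k$ for all $k$ and every sequence of modes.

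Under (S), the answer to both problems is yes, by the Borel–Cantelli lemma in the case of Problem 2. Under (U), the answer to both is no, even for a controller that measures $x(k)$.

## IV. Mean-Square Stabilizability

This section proves the main result.

**Theorem 1.** *Let $\mathcal M$ be communicating and effective. There are a rational $\lambda>1$, a finite set $\mathcal E\subset\mathbb Q$, and an algorithm that maps each word $w\in\mathbb F$ to invertible matrices $(A_s)_{s\in S}$ with entries in $\mathcal E$, such that (S) holds if $w\in\mathcal N$ and (U) holds if $w\notin\mathcal N$. Hence no algorithm distinguishes (S) from (U).*

The dimension grows with the length of $w$. Subsection A constructs the policy, Subsection B encodes $w$ in a matrix group, and Subsection C reduces the growth of that group. Subsection D combines the three.

### A. Steering with Weak Actions

It is enough to control a finite horizon.

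**Lemma 1.** *Let $\delta>0$, $\lambda>1$ and $\bar k\ge1$. Suppose that from each initial mode some policy achieves $E\|\Phi(\bar k)\|^\delta\le\lambda^{-\delta\bar k}$. Then a deterministic finite-memory policy achieves $E\|\Phi(k)\|^\delta\le C\lambda^{-\delta k}$ for all $k$ and $s_0$.*

*Proof.* Backward induction over mode histories gives a deterministic policy that minimizes $E\|\Phi(\bar k)\|^\delta$ from each initial mode. Restart it at times $\bar k,2\bar k,\dots$. This requires storing only the modes seen since the last restart. Submultiplicativity and conditioning at the restart times give the bound at multiples of $\bar k$. The fewer than $\bar k$ remaining factors contribute a constant. ∎

The next lemma says that a policy can bring a product of group elements close to any target, in time proportional to the length of the target.

**Lemma 2.** *Let $\mathcal M$ be communicating and effective. One can number the modes, choose a basis $\xi,\eta$ of the free group on two letters $y_1,y_2$, and choose $\kappa>0$, so that the following holds.*

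*Let $W$ be any group generated by $y_1,y_2$ in which $\xi^2=1$ and, for some $C$,*

$$\#\{g\in W:|g|\le R\}\le Ce^{\kappa R}\quad\text{for all }R.\tag{2}$$

*Put $y_s=1$ for $s\ge3$. Then there are positive integers $B$ and $t$ such that, for every $g^*\in W$, every integer $j>|g^*|$ and every $s_0$, some policy achieves*

$$E\exp\big(\kappa\,|y_{s_{jt}}\cdots y_{s_1}y_{s_0}(g^*)^{-1}|\big)\le B.\tag{3}$$

*Proof. Step 1: reduction to two modes.* Let $P$ be the transition matrix obtained by choosing available actions uniformly. It is irreducible. Let mode $1$ have two actions with different rows, and let $\zeta\ne0$ be the difference of these rows. For $|\theta|<1/|\Sigma|$, shifting probability $\theta$ between the two actions turns the first row of $P$ into $P_{1\cdot}+\theta\zeta$ and preserves its support. In all other modes we always use the uniform choice.

For $i\ne1$, let $\varphi_i(s)$ be the probability of visiting $i$ before $1$ when starting from $s$, with time zero included. Let $P_0$ be $P$ without its first row and column. On $S\setminus\{1\}$, the function $\varphi_i$ is a positive multiple of column $i$ of $(I-P_0)^{-1}$. So the $\varphi_i$ span the functions that vanish at $1$. Since $\zeta$ is nonzero and sums to zero, $\zeta\varphi_i\ne0$ for some $i$. Number the modes so that $i=2$, and call modes $1$ and $2$ *active*.

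From mode $1$, the next active mode is $2$ with probability $p=(P_{1\cdot}+\theta\zeta)\varphi_2$. By choosing $\theta$, the policy can give $p$ any value in a nonempty open interval $\mathcal I\subset(0,1)$. From mode $2$, the next active mode is $1$ with a fixed probability $q>0$.

Choose coprime positive integers $\alpha_1,\alpha_2$ with $q\alpha_2/\alpha_1\in\mathcal I$. Each step of the Euclidean algorithm lifts to an automorphism of the free group. Hence there is a basis $\xi,\eta$ such that the exponents of $y_i$ in $\xi$ sum to $\alpha_i$, for $i=1,2$.

*Step 2: a circulation.* Give $W$ an edge labeled $i$ from $g$ to $y_ig$, for each $g$ and $i=1,2$. Put $\omega(g)=e^{-3\kappa|g|}$. Since $\xi^2=1$, reading the word $\xi^2$ from right to left traces a closed path from any $g$. For every $g$, send flow $\omega(g)$ around this path, counting backward traversals negatively. Let $m_i(g)$ be the net flow on the edge labeled $i$ that enters $g$. Conservation of flow gives

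$$m_1(g)+m_2(g)=m_1(y_1g)+m_2(y_2g).\tag{4}$$

Let $\ell$ be the length of the word $\xi^2$. Each of its letters $y_i^{\pm1}$ contributes one term $\pm\omega(g')$ to $m_i(g)$, where $|g'|$ differs from $|g|$ by at most $\ell$. Therefore

$$\big|m_i(g)/\omega(g)-2\alpha_i\big|\le\ell\,(e^{3\kappa\ell}-1).$$

It follows that, as $\kappa\to0$,

$$p(g):=\frac{m_2(y_2g)-(1-q)\,m_2(g)}{m_1(g)}\ \longrightarrow\ \frac{q\alpha_2}{\alpha_1},$$

uniformly in $g$ and $W$. Fix $\kappa\in(0,\ln2]$ so small that $m_i(g)>0$ and $p(g)\in\mathcal I$ always hold. This choice does not depend on $W$.

*Step 3: return to the identity.* Consider the Markov chain $Y_k=(s_k,g_k)$ on $S\times W$ with $g_{k+1}=y_{s_{k+1}}g_k$, in which the policy selects $p=p(g)$ in state $(1,g)$. Observed only at active modes, it moves as follows:

- from $(1,g)$ to $(2,y_2g)$ with probability $p(g)$, and otherwise to $(1,y_1g)$;
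- from $(2,g)$ to $(1,y_1g)$ with probability $q$, and otherwise to $(2,y_2g)$.

The measure $m(i,g)=m_i(g)$ is invariant for these moves. Indeed, the mass arriving at $(2,y_2g)$ is $m_2(y_2g)$ by the definition of $p(g)$. The mass arriving at $(1,y_1g)$ is then $m_1(y_1g)$ by (4).

For $s\ge3$, let $m(s,g)$ be the sum over $i=1,2$ of $m_i(g)$ times the expected number of visits to $s$ before the next active mode, starting from $(i,g)$. This extends $m$ to an invariant measure of the full chain, with $0<m(s,g)\le C\omega(g)$. By (2),

$$\sum_{s,g}e^{\kappa|g|}\,m(s,g)<\infty.\tag{5}$$

A finite invariant measure of full support makes every state recurrent, so accessibility is symmetric. Both $(1,g)$ and $(2,g)$ lead to $(1,y_1g)$. Moreover, $(1,g)$ leads to $(2,y_2g)$, and every state leads to an active one. As $y_1,y_2$ generate $W$, the chain is irreducible.

Invariance gives $\Pr_Y(Y_k=Y')\le m(Y')/m(Y)$ for all $k$. Fix a state $Y^\circ$. By (5), there is $B_0$ such that $Ee^{\kappa|g_k|}\le B_0$ for all $k$ when the chain starts at $Y^\circ$. From any state $Y$, the hitting time $k^\circ$ of $Y^\circ$ is finite with probability one. The strong Markov property gives

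$$E_Y\,e^{\kappa|g_k|}\le B_0+\sum_{s,g}e^{\kappa|g|}\min\Big\{\frac{m(s,g)}{m(Y)},\ {\Pr}_Y(k^\circ>k)\Big\}.$$

The sum tends to zero by (5) and dominated convergence. Put $B_1=B_0+1$, and choose an integer $R$ with $B_1e^{-\kappa R}\le1/2$. Only finitely many states have $|g_0|\le R$. Hence there is a single $t\ge1$ with $Ee^{\kappa|g_t|}\le B_1$ from all of them.

*Step 4: tracking the target.* Call $u=y_{s_k}\cdots y_{s_0}(g^*)^{-1}$ the error at time $k$. The policy works in rounds of $t$ steps. At the start of a round it splits a shortest word for the error as $u=u'u''$, with $|u'|\le R$ and $|u''|=\max\{|u|-R,0\}$. It then follows Step 3 with $g_0=u'$. The new error is $u^+=g_tu''$. Conditionally on the past,

$$Ee^{\kappa|u^+|}\le B_1e^{\kappa|u''|}\le\tfrac12e^{\kappa|u|}+B_1.$$

The initial error has length at most $|g^*|+1\le j$. After $j$ rounds the expectation is at most $2^{-j}e^{\kappa j}+2B_1\le1+2B_1$. This proves (3). ∎

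### B. Encoding the Word Problem

We first construct a matrix group that contains a contraction exactly when $w\in\mathcal N$.

**Lemma 3.** *There are $Z,J\in GL_4(\mathbb Q)$ with $JZJ^{-1}=\frac14Z^{-1}$, a finite set $\mathcal H\subset GL_4(\mathbb Q)$, and a homomorphism $w\mapsto N_w$ from $\mathbb F$ to $GL_4(\mathbb Q)$ with the following properties. Let $\Lambda_w$ be the group generated by $\mathcal H$ and $N_wJ$.*

1. *If $w\in\mathcal N$, then $J\in\Lambda_w$.*
2. *If $w\notin\mathcal N$, there is a vector $v$ with $\|Yv\|\ge1$ for every $Y$ in the group generated by $\Lambda_w$ and $Z$.*

*Proof.* We use the maximum norm and its induced norm throughout this proof. The conclusion for the Euclidean norm follows.

*Step 1: a representation of $\mathbb F\times\mathbb F$.* For an integer $\beta\ge3$, let $f\mapsto\bar f$ send the generators of $\mathbb F$ to

$$\begin{bmatrix}1&\beta\\0&1\end{bmatrix},\qquad\begin{bmatrix}1&0\\\beta&1\end{bmatrix}.$$

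A nonzero power of the first matrix maps a vector with $|v_2|\ge|v_1|$ to one with $|v_1|\ge(\beta-1)|v_2|$, and it preserves $v_2$. The second matrix acts symmetrically. Apply this successively to the powers in a reduced word $f\ne1$, and then do the same for the transpose of $\bar f$. We find an entry $\bar f_{ij}$ of modulus at least $\beta-1$ that dominates the other entries of its row and column by a factor of at least $\beta-1$. Since $\det\bar f=1$, the fourth entry has modulus at most $2|\bar f_{ij}|/(\beta-1)^2$. Thus $\bar f/\bar f_{ij}$ is entrywise within $1/(\beta-1)$ of the matrix unit $E_{ij}$.

Consequently, for $(f_1,f_2)\ne(1,1)$, a multiple of $\bar f_1\otimes\bar f_2$ is entrywise within $1/(\beta-1)$ of one of 24 matrices $\Theta$. These are the Kronecker products of two factors from $\{I,E_{11},E_{12},E_{21},E_{22}\}$, excluding $I\otimes I$. None of them is scalar.

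For nonscalar $\Theta$ and $v\ne0$, no coordinate of $V^{-1}\Theta Vv$ vanishes identically as a function of $V\in GL_4(\mathbb R)$. To see this, take a nonzero $u$ that is not an eigenvector of $\Theta$, and any $\tilde v$ independent of $v$. A matrix with $Vv=u$ and $V\tilde v=\Theta u$ gives $V^{-1}\Theta Vv=\tilde v$. We can therefore fix a rational $V$ such that the first two coordinates of $V^{-1}\Theta Vv$ are nonzero for all 24 matrices $\Theta$ and all $v\in\{\mathbf e_1,\mathbf e_2,\mathbf 1\}$.

Put $\Gamma(f_1,f_2)=V^{-1}(\bar f_1\otimes\bar f_2)V$. Fix $\beta$ sufficiently large. Then there is $\varepsilon\in(0,1/2]$ such that every $\Gamma=\Gamma(f_1,f_2)$ with $(f_1,f_2)\ne(1,1)$ satisfies

$$|(\Gamma v)_i|\ge2\varepsilon\|\Gamma\|,\qquad i=1,2,\quad v\in\{\mathbf e_1,\mathbf e_2,\mathbf 1\}.\tag{6}$$

Also $\|\Gamma\|\ge1$, because $\det\Gamma=1$.

*Step 2: a ping-pong estimate.* Define

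$$\mathcal B=\{v:\min(|v_1|,|v_2|)\ge\varepsilon\|v\|\},\qquad \mathcal C=\bigcup_{i=1,2}\{v:|v_l|\le\varepsilon|v_i|\text{ for all }l\ne i\}.$$

For $v\in\mathcal C\cup\{\mathbf 1\}$, inequality (6) gives $|(\Gamma v)_i|\ge\varepsilon\|\Gamma\|\|v\|$ for $i=1,2$. Hence $\Gamma v\in\mathcal B$ and $\|\Gamma v\|\ge\varepsilon\|v\|$.

Take an integer $K\ge2/\varepsilon^2$, let $J_0$ exchange the first two coordinates, and put

$$Q=\operatorname{diag}(K,K^{-1},1,1),\qquad J=J_0Q,\qquad Z=\tfrac12Q^2.$$

Then $J^2=I$ and $JQ^2J=Q^{-2}$, so $JZJ^{-1}=\frac14Z^{-1}$. The matrices $J$ and $Q^2$ generate an infinite dihedral group $\mathcal D$. Its elements are $Q^{2m}$ and $JQ^{2m}=J_0Q^{2m+1}$ for $m\in\mathbb Z$, and we assign to both the *size* $|m|$. Every element other than $I$ contains a nonzero power of $Q$. It therefore maps $\mathcal B$ into $\mathcal C$ and multiplies norms on $\mathcal B$ by at least $2^{|m|}/\varepsilon$.

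Write $g\in(\mathbb F\times\mathbb F)*\mathcal D$ as an alternating product of nonidentity elements of the two factors. Let $\operatorname{size}(g)$ be the total size of its factors from $\mathcal D$, and let $\Gamma(g)$ be the corresponding matrix product. Apply the factors in turn to $\mathbf 1\in\mathcal B$. The factors from $\mathbb F\times\mathbb F$ outnumber those from $\mathcal D$ by at most one, so

$$\|\Gamma(g)\mathbf 1\|\ge\varepsilon\,2^{\operatorname{size}(g)}.\tag{7}$$

*Step 3: the two cases.* Mihailova's subgroup $H\subset\mathbb F\times\mathbb F$ is generated by $(f,f)$ for the two generators $f$, and by $(\varrho,1)$ for the relators $\varrho$. It contains $(w,1)$ if and only if $w\in\mathcal N$. Indeed, conjugation by diagonal pairs produces all of $\mathcal N\times\{1\}$, and the two coordinates of any element of $H$ agree modulo $\mathcal N$. Let $\mathcal H$ be the image under $\Gamma$ of these generators. Put $h=(w,1)$ and $N_w=\Gamma(h)$. Statement 1 follows.

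Suppose that $w\notin\mathcal N$, so that the left cosets $H$ and $h^{-1}H$ differ. Let the free product act on pairs consisting of a left coset of $H$ and an integer, as follows:

- $\mathbb F\times\mathbb F$ multiplies the coset on the left.
- $J$ exchanges $H$ and $h^{-1}H$ and fixes the other cosets.
- $Q^2$ fixes the coset. It adds $1$ to the integer over $H$, adds $-1$ over $h^{-1}H$, and adds $0$ elsewhere.

The first two operations leave the integer unchanged. The relations $J^2=I$ and $JQ^2J=Q^{-2}$ hold, so this is an action. An element $g$ changes the integer by at most $\operatorname{size}(g)$.

Let $g$ be given by a word in $H$, $hJ$ and $Q^2$, in which the exponents of the generator $Q^2$ sum to $m$. The elements of $H$ and the element $hJ$ fix every pair over the coset $H$. So $g$ sends $(H,0)$ to $(H,m)$, and $m\le\operatorname{size}(g)$. Replacing $Q^2$ by $Z$ in this word gives the matrix $2^{-m}\Gamma(g)$. By (7), statement 2 holds with $v=\mathbf 1/\varepsilon$. ∎

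The norm of $N_w$ is unbounded, and mean-square estimates are sensitive to a rare large factor. We therefore spread $N_w$ over many bounded blocks. Let

$$U_r=\langle z,\tau_1,\dots,\tau_r\mid\tau_1^2=\dots=\tau_r^2=1\rangle.$$

A *block-monomial* matrix has exactly one nonzero block in each block row and block column. Its norm is the largest norm of a block.

**Lemma 4.** *There are constants $r$ and $D\ge1$ such that, from an integer $M\ge2$ and a word $w$, one can compute a representation $\mathcal R$ of $U_r$ by rational matrices with the following properties.*

1. *The generators map to block-monomial matrices whose $4\times4$ blocks lie in a fixed finite set. Moreover, $\|\mathcal R(\tau_l)\|\le D$ for all $l$, and $\|\mathcal R(z^k)\|\le D^{1+|k|/M}$ for all $k\in\mathbb Z$.*
2. *If $w\in\mathcal N$, there are $u_1,\dots,u_4\in U_r$ with $\prod_{l=1}^4\mathcal R(u_lz^{ML}u_l^{-1})=4^{-L}I$ for all $L\ge1$.*
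3. *If $w\notin\mathcal N$, there is a vector $v$ with $\|\mathcal R(u)v\|\ge1$ for all $u\in U_r$.*

*Proof.* Write $w=w_1\cdots w_m$, padding with identity letters so that $m$ is a positive multiple of $M$. We use $2m$ block positions.

The generator $z$ permutes the first $m$ positions in cycles of length $M$ and fixes the others. It has one block $Z$ in each of these cycles, and its other nonzero blocks are $I$. Thus $z^M$ is block diagonal, with $Z$ on the first half and $I$ on the second.

The generators $\tau_l$ are the following $r=|\mathcal H|+4$ involutions. Each is the identity on positions that are not mentioned.

- The three block permutations $(1\,2)(3\,4)\cdots$, $\ (2\,3)(4\,5)\cdots$, and $(1\,2)$.
- For each $Y\in\mathcal H$, the matrix with $Y$ at $(2,1)$ and $Y^{-1}$ at $(1,2)$.
- The matrix with $N_wJ$ at $(2m,1)$ and its inverse at $(1,2m)$.

Every nonzero block of every product lies in the group generated by $\Lambda_w$ and $Z$. Placing the vector of Lemma 3 in one position proves statement 3.

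The product of the first two permutations is a $2m$-cycle in which $1$ and $2$ are adjacent. Together with $(1\,2)$ it generates all block permutations. Hence, for each generator $Y$ of $\Lambda_w$, the image contains the block-diagonal matrix with $Y$ and $Y^{-1}$ in any two chosen positions and $I$ elsewhere.

Suppose that $w\in\mathcal N$, so that $J\in\Lambda_w$. Multiply matrices of the above kind, always putting the inverse in position $2m$. This produces a block-diagonal element $u_2$ with $J$ throughout the first half. The product $z^{ML}\cdot u_2z^{ML}u_2^{-1}$ then equals $4^{-L}I$ on the first half and $I$ on the second. Let $u_3$ exchange the halves, and put $u_1=1$ and $u_4=u_3u_2$. This proves statement 2.

Finally, replace each matrix $A$ by $\Omega^{-1}A\Omega$, where

$$\Omega=\operatorname{diag}(\underbrace{I,\dots,I}_{m},N_{w_1},N_{w_1w_2},\dots,N_w).$$

This preserves statements 2 and 3. It leaves $z$ and the involutions from $\mathcal H$ unchanged, and it turns the block $N_wJ$ into $J$. The three permutations move positions by at most one, so their blocks become $I$ or $N_{w_i}^{\pm1}$. Each block of $z^k$ is a power of $Z$ with exponent at most $1+|k|/M$ in modulus. Statement 1 follows. ∎

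### C. Reducing the Growth Rate

For a group $U$ and a finite set $X$, let $\operatorname{Mon}_X(U)$ be the group of $X\times X$ matrices with one entry from $U$ in each row and column, and zeros elsewhere. Suppose that $U'$ and $U$ each have a distinguished element $z$. We call a homomorphism $\psi:U'\to\operatorname{Mon}_X(U)$ *admissible* if some $o\in X$ has the following two properties.

- **(A1)** For all $i\in X$ and $u\in U$, some $\psi(g)$ has the entry $u$ at $(i,o)$.
- **(A2)** For some $\nu\ge1$, the matrix $\psi(z^\nu)$ is diagonal, with $z^\nu$ at $(o,o)$ and $1$ in the other diagonal positions.

Property (A1) holds if the underlying permutations act transitively and each generator of $U$ occurs as an $(o,o)$ entry. Homomorphisms of this form can be composed by substituting matrices for entries. Composition preserves admissibility: the index sets and the exponents $\nu$ multiply. A surjection that preserves $z$ is admissible with $|X|=1$.

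**Lemma 5.** *For every $r\ge1$ and $\mu>0$, there are an admissible $\psi:U_1\to\operatorname{Mon}_X(U_r)$ and a constant $C$ with the following property. If $g$ has length at most $R$ in $z,\tau_1$, then the nonzero entries of $\psi(g)$ can be written as words that together contain at most $R$ letters $z^{\pm1}$ and at most $\mu R+C$ other letters.*

*Proof.* We compose two kinds of maps. To count letters, note that in a product of monomial matrices each nonzero entry of each factor is used exactly once.

The first map is $\psi_r:U_1\to\operatorname{Mon}_{\{o,0,\dots,r\}}(U_r)$. The matrix $\psi_r(z)$ has $z$ at $(o,o)$ and permutes $0,\dots,r$ cyclically with entries $1$. The matrix $\psi_r(\tau_1)$ exchanges $o$ and $0$ with entries $1$ and has $\tau_l$ at $(l,l)$ for $1\le l\le r$. The permutations are transitive, and $\psi_r(\tau_1z^{-l}\tau_1z^l\tau_1)$ has $\tau_l$ at $(o,o)$. So $\psi_r$ is admissible with $\nu=r+1$. It turns each letter $z^{\pm1}$ into one such letter, and each $\tau_1$ into $r$ other letters.

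The second map is Grigorchuk's recursion with an additional generator. Let $\{1,b,c,d\}$ be the Klein four-group, and put

$$G=\langle a\mid a^2=1\rangle*\big(\{1,b,c,d\}\times\langle z\rangle\big),$$

where $z$ has infinite order. Define $\gamma:G\to\operatorname{Mon}_{\{1,2\}}(G)$ by

$$a\mapsto\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad b\mapsto\operatorname{diag}(a,c),\quad c\mapsto\operatorname{diag}(a,d),\quad d\mapsto\operatorname{diag}(1,b),\quad z\mapsto\operatorname{diag}(1,z).$$

These matrices satisfy the relations of $G$. Since $\gamma(aba)=\operatorname{diag}(c,a)$, the map $\gamma$ is admissible with $o=2$ and $\nu=1$.

Give $a,b,c,d,z^{\pm1}$ the weights $3,5,4,3,0$, an integer version of the weights in [15]. In any word, each possibly empty segment delimited by letters $a$ or by an end of the word can be rewritten as $fz^k$ with $f\in\{1,b,c,d\}$. This increases neither the weight nor the number of letters $z^{\pm1}$. The segments transform as follows.

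| $f$ | $1$ | $b$ | $c$ | $d$ |
|---|---|---|---|---|
| weight of $af$ | 3 | 8 | 7 | 6 |
| total weight of the entries of $\gamma(af)$ | 0 | 7 | 6 | 5 |

There is one more segment than there are letters $a$. Hence a word of weight $\omega$ is sent to entries of total weight at most $\frac78(\omega+3)$, and the number of letters $z^{\pm1}$ does not increase.

Now let $\psi$ be the composition, in this order, of:

1. the map $\psi_3$;
2. the surjection $U_3\to G$ that fixes $z$ and sends $\tau_1,\tau_2,\tau_3$ to $a,b,c$;
3. $\ell$ applications of $\gamma$;
4. the surjection $G\to U_1$ that fixes $z$, sends $a$ to $\tau_1$, and sends $b,c,d$ to $1$;
5. the map $\psi_r$.

It is admissible and never increases the number of letters $z^{\pm1}$. The total weight is at most $12R$ after stage 2, and at most $12(7/8)^\ell R+C$ after stage 3, where $C$ depends on $\ell$. The final number of other letters is therefore at most $4r(7/8)^\ell R+C$. Choose $\ell$ with $4r(7/8)^\ell\le\mu$. ∎

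### D. Proof of Theorem 1

*The group.* Take $\xi,\eta,\kappa$ from Lemma 2 and $r,D$ from Lemma 4. Map the free group on $y_1,y_2$ onto $U_1$ by $\xi\mapsto\tau_1$ and $\eta\mapsto z$. Let the integer $c_0$ bound the lengths of $y_1,y_2$ as words in $\xi,\eta$. For $\mu>0$, take $\psi$ from Lemma 5 and let $W=\psi(U_1)$. We regard $W$ as generated by $y_1,y_2$. In it, $\xi^2=1$.

An element with $|g|\le R$ is determined by a permutation of $X$ and the list of its nonzero entries. Write these entries consecutively as in Lemma 5, each followed by a separator. After padding with separators, the resulting string has exactly

$$m=\lceil\mu c_0R+C\rceil+|X|$$

symbols other than $z^{\pm1}$, taken from an alphabet of size $r+1$. Each symbol is preceded by a power of $z$, and the moduli of the exponents sum to at most $c_0R$. So the number of such elements is at most

$$|X|!\,(2r+2)^m\binom{c_0R+m}{m}.$$

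Its exponential growth rate in $R$ is

$$c_0\big[\mu\ln(2r+2)+(1+\mu)\ln(1+\mu)-\mu\ln\mu\big],$$

which tends to zero with $\mu$. Fix $\mu$ so that this rate is less than $\kappa$ and $4c_0\mu\ln D\le\kappa/2$. Then (2) holds, and Lemma 2 supplies $B$ and $t$. Fix also an integer $M\ge2$ with $2c_0(\ln D)/M\le\kappa/2$.

With $\nu$ from (A2), put

$$c_1=4|X|\nu M|\eta|,\qquad c_2=(c_1+1)t+1,$$

and fix a rational $\lambda>1$ with $\lambda^{2c_2}\le2$. None of these choices depends on $w$.

*The system.* Given $w$, compute $\mathcal R$ by Lemma 4. Applying it entrywise gives a representation $\widehat{\mathcal R}$ of $W$. Set

$$A_s=\lambda\,\widehat{\mathcal R}(y_s),\qquad s\in S.$$

These matrices are invertible and rational. The entries of $y_1$ and $y_2$ are fixed words in the generators of $U_r$. By Lemma 4(1), the entries of the $A_s$ therefore lie in a finite set $\mathcal E$ independent of $w$.

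If $|g|=R$, each entry of $g$ contains at most $m$ involutions and at most $m$ powers of $z$. Lemma 4(1) gives $\|\widehat{\mathcal R}(g)\|\le D^{2m+c_0R/M}$. By the choice of $\mu$ and $M$,

$$\|\widehat{\mathcal R}(g)\|^2\le Ce^{\kappa|g|}.\tag{8}$$

*The case $w\notin\mathcal N$.* Let $x(0)$ consist of the vector of Lemma 4(3) in one position of $X$ and zeros elsewhere. Then $\|\widehat{\mathcal R}(g)x(0)\|\ge1$ for every $g\in W$. This gives (U).

*The case $w\in\mathcal N$.* Take $u_1,\dots,u_4$ from Lemma 4(2). By (A1), for each $i\in X$ and each $l$ there is $g_{i,l}\in W$ with the entry $u_l$ at $(i,o)$. By (A2), the element $g_{i,l}\,\eta^{\nu ML}g_{i,l}^{-1}$ is diagonal, with $u_lz^{\nu ML}u_l^{-1}$ at $(i,i)$ and $1$ in the other diagonal positions. Consequently

$$g_L=\prod_{i\in X}\prod_{l=1}^4g_{i,l}\,\eta^{\nu ML}g_{i,l}^{-1}$$

satisfies

$$\widehat{\mathcal R}(g_L)=4^{-\nu L}I,\qquad|g_L|\le c_1L+C_w,$$

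where $C_w$ does not depend on $L$. The proof that $w\in\mathcal N$ may be very long, but it enters only through $C_w$. This is why the rate will not depend on $w$.

For $L>C_w$, apply Lemma 2 with $g^*=g_L$ and $j=(c_1+1)L$. Put $\bar k=jt+1\le c_2L$. Then

$$\Phi(\bar k)=\lambda^{\bar k}\,4^{-\nu L}\,\widehat{\mathcal R}(u),\qquad Ee^{\kappa|u|}\le B,\tag{9}$$

where $u$ is the final error. By (8), for all sufficiently large $L$ and every initial mode,

$$E\|\Phi(\bar k)\|^2\le CB\,\lambda^{2\bar k}16^{-L}\le\lambda^{2\bar k}4^{-L}\le\lambda^{-2\bar k}.$$

The last step uses $\lambda^{4\bar k}\le\lambda^{4c_2L}\le4^L$. Lemma 1 with $\delta=2$ gives (S). ∎

### E. Consequences for Policy Synthesis

**Corollary 1.** *Let $\mathcal M$ be communicating, with rational transition probabilities. Problem 1 is decidable if and only if $\mathcal M$ is not effective. If $\mathcal M$ is effective, no algorithm approximates $\rho^*$ within a factor less than $\lambda$, even for invertible matrices.*

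*Proof.* If $\mathcal M$ is not effective, all policies induce the same Markov chain, and the test of Section II-B applies. Otherwise use Theorem 1. Property (S) implies $\rho^*\le1/\lambda$, and (U) implies $\rho^*\ge\lambda$. ∎

The negative statements hold for every class of controllers that contains the deterministic finite-memory policies, including classes with state feedback.

**Corollary 2.** *Let $\mathcal M$ be communicating and effective, with rational transition probabilities. Consider the systems constructed in Theorem 1.*

1. *There is no computable function $f$ such that each such system of dimension $n$ satisfying (S) is mean-square stabilized by a policy with at most $f(n)$ memory states, even if the policy may randomize.*
2. *Every procedure that halts only on systems that are not mean-square stabilizable fails to halt on some system satisfying (U).*

*Proof.* For a given number of memory states, stabilizability of these systems is decidable. To see this, enumerate the possible supports of the probabilities that define the policy. For each support, the closed loop is an MJLS on the reachable pairs of a mode and a memory state. Because the matrices are invertible, stability from the initial pairs is equivalent to stability from all reachable pairs, and hence to (1). This condition is semialgebraic in the policy and the $V_j$, so Tarski's procedure [19] decides whether it can be met. A computable $f$ would thus decide membership in $\mathcal N$.

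A procedure contradicting statement 2 would make the complement of $\mathcal N$ recursively enumerable. Since $\mathcal N$ is recursively enumerable, membership would again be decidable. ∎

In particular, for every such MDP there are systems satisfying (S) that no memoryless randomized policy stabilizes in mean square.

Theorem 1 also survives the uncertainty in the transition probabilities considered in [1]. Suppose that the true probabilities $\bar T$ satisfy $\bar T\le\lambda T$ entrywise. Comparing path probabilities shows that the policy in (S) still achieves $E\|\Phi(k)\|^2\le C\lambda^{-k}$. Property (U) does not involve probabilities at all. The answers are therefore unchanged for all $\bar T$ with the same support as $T$ in a neighborhood of $T$ that does not depend on the input.

## V. Stabilizability with Probability One

Theorem 1 already shows that Problem 2 is undecidable for invertible matrices. For this problem we may use a small moment in place of the second, which removes the need for growing dimension.

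**Theorem 2.** *Let $\mathcal M$ be communicating and effective. There are $n$ and $\lambda>1$ such that no algorithm, given invertible rational $n\times n$ matrices, distinguishes (U) from the following property: some deterministic finite-memory policy achieves*

$$\limsup_{k\to\infty}\|\Phi(k)\|^{1/k}\le1/\lambda$$

*with probability one from every initial mode.*

*Proof.* In the construction of Lemma 4, take $m=M$ for every $w$ and omit the final conjugation by $\Omega$. The letters of $w$ were used only in that conjugation, so statements 2 and 3 remain valid. Define $A_s$ as in Section IV-D. The dimension is now $n=8M|X|$. As before, $w\notin\mathcal N$ gives (U), and $w\in\mathcal N$ gives (9).

In place of (8), submultiplicativity provides $\delta>0$, depending on $w$, such that $\|\widehat{\mathcal R}(g)\|^\delta\le e^{\kappa|g|}$ for all $g$. For $w\in\mathcal N$ and large $L$, equation (9) gives

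$$E\|\Phi(\bar k)\|^\delta\le B\lambda^{\delta\bar k}4^{-\delta L}\le\lambda^{\delta\bar k}2^{-\delta L}\le\lambda^{-\delta\bar k}.$$

By Lemma 1, a deterministic finite-memory policy achieves $E\|\Phi(k)\|^\delta\le C\lambda^{-\delta k}$. For every $\rho>1/\lambda$, Markov's inequality makes $\Pr(\|\Phi(k)\|>\rho^k)$ summable. The Borel–Cantelli lemma completes the proof. ∎

## VI. Examples

### A. A Two-Mode MDP

The MDP used in [1] to show that randomization can be necessary has

$$T_{\sigma_1}=\begin{bmatrix}0.21&0.79\\0.90&0.10\end{bmatrix},\qquad T_{\sigma_2}=\begin{bmatrix}0.71&0.29\\0.13&0.87\end{bmatrix}.$$

In Lemma 2 we have $\mathcal I=(0.29,0.79)$ and $q=0.515$. We may take $\alpha_1=\alpha_2=1$, $\xi=y_1y_2$ and $\eta=y_2$. For this single MDP, both problems are therefore undecidable for pairs of invertible rational matrices, even among pairs satisfying $(A_1A_2)^2=\lambda^4I$.

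### B. Four-Dimensional Systems

The large dimensions above compensate for weak actions. If the actions may be made reliable, the matrices of Lemma 3 can be used directly.

**Theorem 3.** *There is $N$ such that no algorithm distinguishes (S) from (U) with $\lambda=1.1$, when the input consists of an $N$-mode MDP with positive rational transition probabilities and $N$ invertible rational $4\times4$ matrices.*

*Proof.* List $I$, $Z^{\pm1}$, $(N_wJ)^{\pm1}$, and $Y^{\pm1}$ for $Y\in\mathcal H$, as $Y_1,\dots,Y_N$. Put $A_s=\lambda Y_s$, and compute an integer $D\ge2$ that bounds all $\|Y_s\|$. In every mode, action $s$ leads to mode $s$ with probability $1-D^{-4}$, and the other modes share the remaining probability equally. If $w\notin\mathcal N$, Lemma 3 gives (U).

If $w\in\mathcal N$, the target $Z^LJZ^LJ^{-1}=4^{-L}I$ has length at most $2L+C_w$ in the $Y_s$. Define the error $u$ as in Step 4 of Lemma 2. At each step, request a mode that shortens $u$, or the identity mode if $u=I$. Conditionally on the past,

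$$E\,D^{2|u^+|}\le(D^{-2}+D^{-4}D^2)\,D^{2|u|}+1\le D^{-1}D^{2|u|}+1.$$

The initial error has length at most $2L+C_w+1$. For large $L$, after $5L-1$ transitions we thus have $E\|u\|^2\le E\,D^{2|u|}\le3$. Put $\bar k=5L$. Since $1.1^{20}<7$, for large $L$,

$$E\|\Phi(\bar k)\|^2\le3\lambda^{2\bar k}16^{-L}\le\lambda^{-2\bar k}.$$

Lemma 1 gives (S). ∎

## VII. Conclusion

For a communicating MDP with rational probabilities, mean-square stabilizability is decidable exactly when the actions have no effect. In every other case it remains undecidable for invertible matrices, with a fixed exponential margin and under small uncertainty in the probabilities. A synthesis method that always terminates must therefore miss some stabilizable systems, or assume more about the matrices.

These results concern policies with no prescribed memory bound and do not determine the complexity of the memoryless problems of [1]. The margin $\lambda$ in Theorem 1 depends on the MDP and is very close to one. We do not know whether Theorem 1 holds in a fixed dimension for every communicating, effective MDP, or whether it holds for nonnegative matrices.

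## References

[1] B. Wu, M. Cubuktepe, F. Djeumou, Z. Xu, and U. Topcu, "Policy synthesis for switched linear systems with Markov decision process switching," arXiv:2001.00835, 2020.

[2] O. L. V. Costa, M. D. Fragoso, and R. P. Marques, *Discrete-Time Markov Jump Linear Systems*. Springer, 2005.

[3] J. N. Tsitsiklis and V. D. Blondel, "The Lyapunov exponent and joint spectral radius of pairs of matrices are hard—when not impossible—to compute and to approximate," *Math. Control Signals Systems*, vol. 10, 1997.

[4] R. M. Jungers and P. Mason, "On feedback stabilization of linear switched systems via switching signal control," *SIAM J. Control Optim.*, vol. 55, 2017.

[5] T. Quartz, I. O. Shevchenko, H. De Sterck, and J. Liu, "Mortality is undecidable for 2×2 integer matrices," arXiv:2611.06562, 2026.

[6] M. Akian, S. Gaubert, L. Marchesini, and I. Morris, "Continuity and approximability of competitive spectral radii," arXiv:2505.22468, 2025.

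[7] K. A. Mihailova, "The occurrence problem for direct products of groups," *Dokl. Akad. Nauk SSSR*, vol. 119, 1958.

[8] E. Breuillard and G. Kocharyan, "Undecidability of the stabilizer and zero-in-the-corner problems for matrix groups," arXiv:2403.14875, 2024.

[9] J. Bochi and I. D. Morris, "Continuity properties of the lower spectral radius," *Proc. London Math. Soc.*, vol. 110, 2015.

[10] Y. Azar, A. Z. Broder, A. R. Karlin, N. Linial, and S. Phillips, "Biased random walks," *Combinatorica*, vol. 16, 1996.

[11] J. Haslegrave, T. Sauerwald, and J. Sylvester, "Time dependent biased random walks," arXiv:2006.02475, 2020.

[12] P. Mathieu, "Carne–Varopoulos bounds for centered random walks," *Ann. Probab.*, vol. 34, 2006.

[13] R. I. Grigorchuk, "Degrees of growth of finitely generated groups and the theory of invariant means," *Izv. Akad. Nauk SSSR Ser. Mat.*, vol. 48, 1984.

[14] R. Grigorchuk and P. de la Harpe, "Limit behaviour of exponential growth rates for finitely generated groups," in *Essays on Geometry and Related Topics*, Monogr. Enseign. Math., vol. 38, 2001.

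[15] L. Bartholdi, "The growth of Grigorchuk's torsion group," *Int. Math. Res. Not.*, no. 20, 1998.

[16] L. Bartholdi and A. Erschler, "Growth of permutational extensions," *Invent. Math.*, vol. 189, 2012.

[17] L. Bartholdi and A. Erschler, "Ordering the space of finitely generated groups," *Ann. Inst. Fourier*, vol. 65, 2015.

[18] R. C. Lyndon and P. E. Schupp, *Combinatorial Group Theory*. Springer, 1977.

[19] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*. Univ. of California Press, 1951.
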